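\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}_d}
\newcommand{\Cc}{\mathscr{C}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\btau}{\boldsymbol{\tau}}

\begin{document}

\title{Fourth-order estimation of multivariate densities using extended-beta kernels with exact Bayesian adaptive bandwidths}
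\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Somé, Kokonendji and Libengué Dobélé-Kpoka approximated the Bayesian adaptive bandwidths of the multiple extended-beta kernel (MEBK) estimator under inverse-gamma priors with shape $\alpha>3/2$. We compute the posterior exactly, for every sample size, and the Bayes bandwidths on their whole range of existence $\alpha>1$. We then study the resulting data-driven estimator for smooth positive densities on a $d$-dimensional box. When $\alpha$ stays away from $1$, the bandwidths are asymptotically constant and, in the usual smoothing regime, the best mean integrated squared error is of order $n^{-4/(d+4)}$ at every non-uniform density. When $\alpha$ tends to $1$ fast enough, the posterior mean follows a coordinatewise version of Abramson's square root law and the leading bias vanishes, edges included. The same procedure then attains the minimax rate $n^{-2s/(2s+d)}$ for smoothness $2<s\le4$ whenever $(s-2)(d-2)<4$. In particular, it attains $n^{-8/(d+8)}$ for $d\le3$. An explicit shrinkage of the bandwidths removes the restriction on $d$.
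\end{abstract}

\section{Introduction and motivation}

Beta kernels were proposed by \cite{Chen99} to avoid edge effects in density estimation on an interval. Product versions were studied by \cite{BR10}, and the extended-beta kernel by \cite{LK17}. With one deterministic bandwidth, such estimators cannot exploit more than two derivatives of the density; see \cite{BK11}. Multiplicative corrections of the estimator lower the mean integrated squared error (MISE) from $n^{-4/(d+4)}$ to $n^{-8/(d+8)}$; see \cite{Hir10}, \cite{FK15} and \cite{IK20}. For symmetric kernels, the square root law of \cite{Abr82} achieves the same gain by plugging a pilot estimate into a variable bandwidth; see \cite{HM88}, \cite{GS13} and \cite{NS18}.

Another line of work gives each observation its own bandwidth, equal to a posterior mean under a leave-one-out likelihood; see \cite{Bre00}, \cite{ZAK14} and \cite{SK22}. For the MEBK estimator, the main result of \citet[Theorem 4.1]{SKL25} treats inverse-gamma priors with shape $\alpha>3/2$. It describes the posterior and its mean through Stirling's formula, without an error bound. The limit results of that paper concern deterministic bandwidths, and we know of no convergence rate for the estimator that uses the Bayes bandwidths. Three questions therefore arise. What is the exact posterior? Do the bandwidths adapt to the density? Can they give a better rate than a fixed bandwidth?

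This paper answers the three questions. Theorem~\ref{th:exact} gives the exact posterior and extends the Bayes bandwidths to all $\alpha>1$. Theorem~\ref{th:law} shows that they adapt to the density, at first order, only when $\alpha\to1$, a range where the Stirling approximation has an infinite mean. Theorem~\ref{th:risk}, our main result, shows that this range yields minimax rates up to smoothness four, while the range $\alpha>3/2$ saturates at smoothness two.

Two ideas are borrowed. The exact posterior rests on an integral of Mallows, related to the representation of stable laws by \cite{Kan75}; see \cite{EIS82}, and \cite{Gre26} for a recent use in binomial sampling. The cancellation of the bias is Abramson's mechanism, and the linearization by a $U$-statistic follows the scheme of \cite{HM88} and \cite{GS13}. What is new is that the posterior mean produces this cancellation by itself, through conditional densities, and that the risk is controlled on the whole support.

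Section~\ref{s:est} defines the estimators and Section~\ref{s:prop} collects properties of the kernel. Section~\ref{s:bayes} states the results on the Bayesian selector. Section~\ref{s:ex} works out examples and Section~\ref{s:conc} concludes. All proofs are in the Appendix, Section~\ref{s:app}.

\section{Multiple extended-beta kernel estimators}\label{s:est}

Let $\X_1,\ldots,\X_n$ be iid with density $f$ on a known box. An affine change of each coordinate leaves the bandwidths and their posterior unchanged and multiplies the MISE by a constant. We therefore take the box to be $\T=[0,1]^d$. In terms of the precision $t=1/h$, the kernel with target $x$ is the beta density
\[
k_t(x,u)=\frac{\Gamma(2+t)\,u^{tx}(1-u)^{t(1-x)}}{\Gamma(1+tx)\,\Gamma(1+t(1-x))},\qquad t\ge0,\quad x,u\in[0,1],
\]
with $0^0=1$. Put $K_{\bt}(\bx,\bu)=\prod_{\ell=1}^dk_{t_\ell}(x_\ell,u_\ell)$. Given one bandwidth vector $\bh_i$ per observation, the MEBK estimator and its normalized version are
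\begin{equation}\label{est}
\widehat f_n(\bx)=\frac1n\sum_{i=1}^nK_{1/\bh_i}(\bx,\X_i),\qquad
\widetilde f_n=\frac{\widehat f_n}{C_n},\qquad C_n=\int_{\T}\widehat f_n(\bx)\,d\bx,
\end{equation}
where $1/\bh_i$ is taken componentwise.

We use the notation
\[
V(x)=x(1-x),\qquad W(\bu)=\prod_{\ell=1}^dV(u_\ell)^{1/2},\qquad
\sigma_t(x)=\frac{\sqrt{1+tV(x)}}{1+t}\le\frac1{\sqrt{1+t}},
\]
\[
L_mg=(1-2x_m)\,\partial_mg+\tfrac12V(x_m)\,\partial_m^2g,\qquad L=L_1+\cdots+L_d .
\]
The norm of $L^2(\T)$ is $\|\cdot\|_2$. The space $\Cc^s$ consists of the $s$ times continuously differentiable functions on $\T$ if $s$ is an integer, and is the usual Hölder space otherwise. Throughout, $2<s\le4$. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ denotes two-sided bounds up to such constants.

\section{Main properties of the MEBK}\label{s:prop}

For $0<\theta<\pi$, define
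\begin{align*}
D(x,u)&=x\log\frac xu+(1-x)\log\frac{1-x}{1-u}\in[0,\infty],\\
\psi(x,\theta)&=x\log\frac{\sin(x\theta)}{x\sin\theta}+(1-x)\log\frac{\sin((1-x)\theta)}{(1-x)\sin\theta},
\end{align*}
where a term with a zero prefactor is zero. Since $\sin\theta/\theta$ decreases on $(0,\pi)$, we have $\psi\ge0$. Also $\psi(0,\cdot)=\psi(1,\cdot)=0$.

\begin{lemma}\label{l:rep}
For $t>0$ and $x,u\in[0,1]$,
\begin{equation}\label{rep}
k_t(x,u)=\frac{1+t}{\pi}\int_0^\pi e^{-t\{D(x,u)+\psi(x,\theta)\}}\,d\theta .
\end{equation}
Consequently:

(i) $k_t(x,u)/(1+t)$ is nonincreasing in $t\ge0$ and at most $1$;

(ii) if $M\ge1$, $\lambda>0$ and $\bt\in[1/(M\lambda),M/\lambda]^d$, then $K_{\bt}(\bx,\bu)$ and its derivatives of order at most $5$ in $(\log t_1,\ldots,\log t_d)$ are bounded in absolute value by $C\overline K(\bx,\bu)$. Here $C=C(d,M)$, and $\overline K$ is the kernel whose precisions all equal $1/(2M\lambda)$.
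\end{lemma}

\begin{lemma}\label{l:bounds}
Uniformly in $t\ge0$ and $x,u\in[0,1]$:

(i) $k_t(x,u)\le C\sqrt{(1+t)/\max\{V(x),V(u)\}}$;

(ii) $c\sqrt{V(u)}\le\int_0^1k_t(x,u)\,dx\le C$;

(iii) $\int_0^1|\partial_x^jk_t(x,y)|\,|y-x|^\gamma\,dy\le C\min\{t,1/\sigma_t(x)\}^j\,\sigma_t(x)^\gamma$ for $j=0,\ldots,4$ and $0\le\gamma\le4$.
\end{lemma}

Let $S_t^{(m)}$ be the smoothing operator in the $m$th coordinate,
\[
S_t^{(m)}g(\bx)=\int_0^1k_t(x_m,y)\,g(x_1,\ldots,x_{m-1},y,x_{m+1},\ldots,x_d)\,dy .
\]
Since $k_0=1$, the function $f_{(-m)}:=S_0^{(m)}f$ is the marginal density of the other coordinates. It equals $1$ if $d=1$.

\begin{lemma}\label{l:op}
For $g\in\Cc^s$, $t>0$ and $S_t=S_t^{(m)}$, with $C=C(d,s)$:

(i) $\|S_tg\|_{\Cc^2}\le C\|g\|_{\Cc^2}$ and $\|S_tg\|_{\Cc^s}\le C\|g\|_{\Cc^s}$;

(ii) $\|S_tg-g\|_{\Cc^2}\le C(1+t)^{1-s/2}\|g\|_{\Cc^s}$;

(iii) $\|S_tg-(1-e^{-t})g-e^{-t}S_0g\|_{\Cc^2}\le C\min(t,t^{1-s/2})\|g\|_{\Cc^s}$.
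\end{lemma}

The next result gives the bias for bandwidths that are smooth deterministic functions of the observation. It holds up to the edges.

\begin{proposition}\label{p:bias}
Let $f,g_1,\ldots,g_d$ have $\Cc^s$ norms at most $M$, with $g_m\ge1/M$. For $0<\lambda\le1$, put $\tau_m=1/(\lambda g_m)$. Then, with $C=C(d,s,M)$,
\[
\sup_{\bx\in\T}\left|\int_{\T}K_{\btau(\bu)}(\bx,\bu)f(\bu)\,d\bu-f(\bx)-\lambda\sum_{m=1}^dL_m(fg_m)(\bx)\right|\le C\lambda^{s/2}.
\]
\end{proposition}

The term of order $\lambda$ vanishes for $g_m=f_{(-m)}/f$, because $f_{(-m)}$ does not depend on $x_m$.

\section{Exact Bayesian adaptive bandwidth selector}\label{s:bayes}

Give the components of $\bh_i$ independent inverse-gamma priors with densities
\[
IG_{\alpha,\beta_\ell}(h)=\frac{\beta_\ell^\alpha}{\Gamma(\alpha)}\,h^{-\alpha-1}e^{-\beta_\ell/h},\qquad h>0 .
\]
The posterior on $(0,\infty)^d$ and the Bayes bandwidths under quadratic loss are
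\begin{equation}\label{post}
\pi(\bh_i\mid\X_i)\propto\sum_{j\ne i}K_{1/\bh_i}(\X_i,\X_j)\prod_{\ell=1}^dIG_{\alpha,\beta_\ell}(h_{i\ell}),\qquad
\widetilde h_{im}=\int h_{im}\,\pi(\bh_i\mid\X_i)\,d\bh_i .
\end{equation}
Let $J_i$ be the set of $j\ne i$ such that $D(X_{i\ell},X_{j\ell})<\infty$ for all $\ell$. The other indices contribute zero to \eqref{post}. Almost surely, $J_i$ contains every $j\neq i$.

\begin{theorem}\label{th:exact}
Let $n\ge2$, $\alpha>0$ and $\beta_1,\ldots,\beta_d>0$. Consider any data in $\T$ with $J_i\ne\emptyset$. For $a>0$, put
\begin{align*}
B_{ij\ell}(\theta)&=\beta_\ell+D(X_{i\ell},X_{j\ell})+\psi(X_{i\ell},\theta),\\
w_{ij\ell}(a)&=\frac1\pi\int_0^\pi\left(\frac{\beta_\ell}{B_{ij\ell}(\theta)}\right)^{a}\left(1+\frac a{B_{ij\ell}(\theta)}\right)d\theta,
\qquad N_i=\sum_{j\in J_i}\prod_{\ell=1}^dw_{ij\ell}(\alpha).
\end{align*}

(i) The posterior density $\pi(\bh_i\mid\X_i)$ equals
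\[
\frac1{N_i}\sum_{j\in J_i}\prod_{\ell=1}^d\int_0^\pi\left(\frac{\beta_\ell}{B_{ij\ell}(\theta)}\right)^{\alpha}
\left[IG_{\alpha,B_{ij\ell}(\theta)}(h_{i\ell})+\frac{\alpha}{B_{ij\ell}(\theta)}\,IG_{\alpha+1,B_{ij\ell}(\theta)}(h_{i\ell})\right]\frac{d\theta}\pi .
\]

(ii) The Bayes bandwidth $\widetilde h_{im}$ is finite if and only if $\alpha>1$, and then
\begin{equation}\label{hb}
\widetilde h_{im}=\frac{\beta_m}{\alpha-1}\cdot\frac1{N_i}\sum_{j\in J_i}w_{ijm}(\alpha-1)\prod_{\ell\ne m}w_{ij\ell}(\alpha)\ \ge\ \frac{\beta_m}{\alpha}.
\end{equation}
\end{theorem}

\begin{remark}
The interior terms of \citet[Theorem 4.1]{SKL25} are obtained from \eqref{rep} by replacing $\psi$ with its leading term $V(x)\theta^2/2$, and $(0,\pi)$ with $(0,\infty)$. This gives $(1+t)\{2\pi tV(x)\}^{-1/2}e^{-tD}$. As $h\to\infty$, that expression grows like $h^{1/2}$, whereas the kernel tends to $1$. The condition $\alpha>3/2$ comes from this discrepancy.
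\end{remark}

From now on $\beta_1=\cdots=\beta_d=\beta$, and $\alpha>1$ and $\beta$ are deterministic sequences. In \eqref{est} we use
\begin{equation}\label{hk}
h_{im}=\max\{\kappa\widetilde h_{im},\,\beta/\alpha\},\qquad 0<\kappa=\kappa_n\le1 .
\end{equation}
By \eqref{hb}, \emph{the choice $\kappa=1$ gives exactly the Bayes bandwidths}. Values $\kappa<1$ will be needed only when $d\ge4$. Set
\[
\lambda=\frac{\kappa\beta}{\alpha-1},\qquad \omega=\frac\beta\alpha,\qquad v=\frac1{n\omega^{d/2}},\qquad \rho=\left(\frac\beta{1+\beta}\right)^{\alpha-1}.
\]
For $\kappa=1$, $\lambda$ is the prior mean of each bandwidth. We work under two assumptions.
\begin{description}
\item[(a1)] For some $A>1$, $f$ belongs to the class $\mathcal F(s,A)$ of densities on $\T$ with $\|f\|_{\Cc^s}\le A$ and $f\ge1/A$.
\item[(a2)] As $n\to\infty$, $\lambda\to0$ and $v\log^2n\to0$. Moreover, either $\kappa\equiv1$ or $\omega/\lambda\to0$.
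\end{description}

\begin{theorem}\label{th:law}
Assume (a1) and (a2) with $\kappa=1$. For every $m$ and every compact set $Q\subset(0,1)^d$, almost surely,
\[
\max_{i:\,\X_i\in Q}\left|\frac{\widetilde h_{im}}\lambda-(1-\rho)-\rho\,\frac{f_{(-m)}(\X_i)}{f(\X_i)}\right|\longrightarrow0 .
\]
If $\liminf\alpha>1$, then $\rho\to0$. If $(\alpha-1)\log(1+1/\beta)\to0$, then $\rho\to1$.
\end{theorem}

In the first case the selector asymptotically returns the prior mean. In the second, $\widetilde h_{im}$ is inversely proportional to the conditional density of the $m$th coordinate given the others. The kernel has width of order $h^{1/2}$, so for $d=1$ this is the square root law.

Let $T_a$ denote a gamma variable with shape $a$ and rate $\beta$, and put
\[
\varepsilon=\omega^{s/2-1}\log(e/\omega)+\E\min\big(T_{\alpha-1},T_{\alpha-1}^{1-s/2}\big).
\]

\begin{proposition}\label{p:lin}
Assume (a1) and (a2). There are deterministic functions $\Phi=\Phi_{n,f}$ on $\T\times\T$ such that
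\[
\widehat f_n(\bx)=\frac1n\sum_{i=1}^n\Phi(\bx,\X_i)+R_n(\bx),
\]
where, for $n$ large and uniformly over $\mathcal F(s,A)$:

(i) $\bar f(\bx):=\E\Phi(\bx,\X_1)$ satisfies $\sup_{\T}|\bar f-f-\lambda(1-\rho)Lf|\le C(\lambda^{s/2}+\lambda\varepsilon)$;

(ii) $\E\|\Phi(\cdot,\X_1)\|_2^2\le C\lambda^{-d/2}$;

(iii) $\E\|R_n\|_2^2\le Cv^2\log^{3d+4}n$;

(iv) $\E\|\widetilde f_n-f\|_2^2\le C\,\E\|\widehat f_n-f\|_2^2+Cn^{4d}2^{-n}$.
\end{proposition}

In the main theorem, $\mathrm{MISE}_n(f)$ stands for either $\E\|\widehat f_n-f\|_2^2$ or $\E\|\widetilde f_n-f\|_2^2$, with the bandwidths \eqref{hk}.

\begin{theorem}\label{th:risk}
Let $d\ge1$, $2<s\le4$ and $A>1$.

(i) Fix $r$ with $1<r\le s/2$ and $r<1+s/d$. Let $\lambda=n^{-2/(2s+d)}$ and
\begin{equation}\label{tune}
\alpha=1+\frac{\lambda^{s/2-1}}{\log n},\qquad \beta=\frac{\lambda^r}{\log n},\qquad \kappa=\lambda^{s/2-r}.
\end{equation}
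Then
\[
\sup_{f\in\mathcal F(s,A)}\mathrm{MISE}_n(f)=\mathcal O\big(n^{-2s/(2s+d)}\big).
\]
If $(s-2)(d-2)<4$, one may take $r=s/2$, so that this rate is attained by the unmodified Bayes bandwidths \eqref{hb}.

(ii) Let $\kappa=1$ and $\liminf\alpha>1$, which covers all sequences $\alpha>3/2$. Suppose that $\lambda=\beta/(\alpha-1)\to0$ and $n\lambda^{d/2}/\log^{3d+4}n\to\infty$. Then, for every non-uniform $f\in\mathcal F(s,A)$ and $n$ large, with constants depending on $f$,
\[
\mathrm{MISE}_n(f)\asymp\lambda^2+\frac1{n\lambda^{d/2}}\ge n^{-4/(d+4)} .
\]
\end{theorem}

\begin{remark}
The rate in (i) is minimax. Indeed, every estimator has maximal MISE at least $cn^{-2s/(2s+d)}$ on $\mathcal F(s,A)$. This is the classical lower bound, obtained by perturbing the uniform density; see \cite{YB99} and \citet[Chapter 2]{Tsy09}.
\end{remark}

\section{Illustrative examples}\label{s:ex}

Let $f\in\Cc^4$ be positive and non-uniform, and take the exact Bayes bandwidths.

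The choice $\alpha=n^{2/5}$, $\beta=1$ recommended by \cite{SKL25} has $\lambda\sim n^{-2/5}$. By Theorem~\ref{th:risk}(ii), its MISE has exact order $n^{-(5-d)/5}$ for $d\le4$. The table compares it with the best tuning covered by that statement and with the tuning \eqref{tune}. Here $\eta>0$ is arbitrary.
\begin{center}
\begin{tabular}{lcccc}
\hline
Prior&$d=1$&$d=2$&$d=3$&$d=4$\\\hline
$\alpha=n^{2/5}$, $\beta=1$&$n^{-4/5}$&$n^{-3/5}$&$n^{-2/5}$&$n^{-1/5}$\\
best with $\alpha>3/2$&$n^{-4/5}$&$n^{-2/3}$&$n^{-4/7}$&$n^{-1/2}$\\
\eqref{tune} with $\kappa=1$&$n^{-8/9}$&$n^{-4/5}$&$n^{-8/11}$&$n^{-2/3+\eta}$\\\hline
\end{tabular}
\end{center}
For $d\le3$, the prior in the last row is
\[
\alpha=1+\frac{n^{-2/(d+8)}}{\log n},\qquad\beta=\frac{n^{-4/(d+8)}}{\log n}.
\]
For $d\ge4$, Theorem~\ref{th:risk}(i) with $s$ slightly below $2d/(d-2)$ gives $\mathcal O(n^{-4/(d+2)+\eta})$. The unmodified Bayes bandwidths thus improve on $n^{-4/(d+4)}$ in every dimension. With the shrinkage \eqref{hk}, the rate is $n^{-8/(d+8)}$ for all $d$.

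\section{Concluding remarks}\label{s:conc}

For $\alpha$ near $1$, the mass of the prior lies at very small bandwidths, while its mean comes from very large ones. The denominator of the posterior mean then estimates $f$, and its numerator integrates out one coordinate. Their ratio is what cancels the bias. The effect depends on the likelihood at large $h$, which is why the exact posterior is needed.

Our risk bounds assume a known support and a density bounded away from zero, and the tuning \eqref{tune} depends on $s$. They concern the posterior mean \eqref{post}, not its Stirling approximation. We do not claim that $(s-2)(d-2)<4$ is necessary when $\kappa=1$. The bounds are asymptotic, and no simulation study is reported.

\section{Appendix: Proofs}\label{s:app}

\begin{proof}[Proof of Lemma \ref{l:rep}]
For $x\in\{0,1\}$, \eqref{rep} is immediate. For $0<x<1$ and $t\ge0$, Mallows' integral \citep[Eq.~(1.2)]{EIS82} states that
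\[
\frac1\pi\int_0^\pi\left(\frac{\sin\theta}{\sin^x(x\theta)\sin^{1-x}((1-x)\theta)}\right)^td\theta=\frac{\Gamma(1+t)}{\Gamma(1+tx)\Gamma(1+t(1-x))}.
\]
Multiplying by $(1+t)u^{tx}(1-u)^{t(1-x)}$ gives \eqref{rep}, and (i) follows. For $z\ge0$ and $q\le5$,
\[
\big|(t\partial_t)^q\{(1+t)e^{-tz}\}\big|\le C(1+t)(1+tz)^qe^{-tz}\le C(1+t/2)e^{-tz/2}.
\]
Hence $|(t\partial_t)^qk_t|\le Ck_{t/2}$. By (i), $k_{t/2}\le M^2k_{1/(2M\lambda)}$ on the stated range. Taking products proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:bounds}]
We have $\Gamma(1+z)\asymp\sqrt{1+z}\,(z/e)^z$ on $[0,\infty)$, and $(1+tx)(1+t(1-x))\asymp(1+t)(1+tV(x))$. Therefore
\begin{equation}\label{two}
k_t(x,u)\asymp\sigma_t(x)^{-1}e^{-tD(x,u)},\qquad \sqrt{1+t}\le\sigma_t(x)^{-1}\le\sqrt{(1+t)/V(x)} .
\end{equation}
Write $x=\sin^2\phi$ and $u=\sin^2\phi'$ with $\phi,\phi'\in[0,\pi/2]$. Jensen's inequality gives
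\[
D(x,u)\ge-2\log\cos(\phi-\phi')\ge(\phi-\phi')^2\ge\big(\sqrt{V(x)}-\sqrt{V(u)}\big)^2 .
\]

(i) The last display yields $\sigma_t(u)\le\sigma_t(x)(1+\sqrt{tD})$. Thus $k_t(x,u)\le C/\max\{\sigma_t(x),\sigma_t(u)\}$, and \eqref{two} concludes.

(ii) Since $dx/\sqrt{V(x)}=2\,d\phi$, the integral is at most $C\sqrt{1+t}\int_0^{\pi/2}e^{-t(\phi-\phi')^2}d\phi\le C$. For the lower bound, use $D(x,u)\le(x-u)^2/V(u)$ and integrate \eqref{two} over the $x\in[0,1]$ with $|x-u|\le\sqrt{V(u)/(1+t)}$.

(iii) Let $Y$ have density $k_t(x,\cdot)$ and let $\mu_q=\E(Y-x)^q$. We have $\partial_y\{V(y)k_t(x,y)\}=\{t(x-y)+1-2y\}k_t(x,y)$. Integration by parts against $(y-x)^q$ gives
\begin{equation}\label{rec}
(t+q+2)\mu_{q+1}=qV(x)\mu_{q-1}+(q+1)(1-2x)\mu_q .
\end{equation}
Since $V(x)/(1+t)\le\sigma_t(x)^2$ and $1/(1+t)\le\sigma_t(x)$, induction gives $|\mu_q|\le C\sigma_t(x)^q$ for $q\le8$. By Hölder's inequality, $\E|Y-x|^{2\gamma}\le C\sigma_t(x)^{2\gamma}$.

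As $x$ varies, $k_t(x,\cdot)$ is an exponential family with statistic $Z=t\log\{Y/(1-Y)\}$. Up to a constant, its log-normalizer is $\Lambda(x)=\log\Gamma(1+tx)+\log\Gamma(1+t(1-x))$, so the cumulants of $Z$ are the $\Lambda^{(q)}(x)$. For $z\ge1$ and $2\le q\le8$, we have $|(\log\Gamma)^{(q)}(z)|\le Cz^{1-q}\le Cz^{-q/2}$. Hence
\[
|\Lambda^{(q)}(x)|\le Cb^q,\qquad b:=\frac t{\sqrt{1+tV(x)}}\le\min\{t,1/\sigma_t(x)\}.
\]
The ratio $\partial_x^jk_t/k_t$ is a linear combination of products of $Z-\Lambda'$, of weight $1$, and of the $\Lambda^{(q)}$ with $q\ge2$, of weight $q$. Each product has total weight $j$. So this ratio has second moment at most $Cb^{2j}$, and the Cauchy--Schwarz inequality proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:op}]
With $Y$ as above, $\E Y^q=\prod_{i=1}^q(tx+i)/(t+1+i)$. So $S_t$ does not raise the degree of a polynomial in $x_m$, and $S_t-\mathrm{Id}$ has norm $\mathcal O(1/(1+t))$ on cubic polynomials. Derivatives in the other variables commute with $S_t$. Write a partial derivative as $\partial_m^j\partial'$, where $\partial'$ involves only the other variables. Fix $\bx$ and let $G$ be $\partial'g$, viewed as a function of its $m$th argument.

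(i) For $j\ge1$, subtract from $G$ its Taylor polynomial of degree $j-1$ at $x_m$, which $\partial_m^jS_t$ annihilates. Lemma~\ref{l:bounds}(iii) with $\gamma=j$ gives $|(S_tG)^{(j)}(x_m)|\le C\sup|G^{(j)}|$. This is trivial for $j=0$. Hence $S_t$ is bounded on $\Cc^2$, $\Cc^3$ and $\Cc^4$, uniformly in $t$.

Now let $q<s<q+1$ and $0<\delta\le1$. Extension and mollification give $g=g_1+g_2$ with $\|g_1\|_{\Cc^q}\le C\delta^{s-q}\|g\|_{\Cc^s}$ and $\|g_2\|_{\Cc^{q+1}}\le C\delta^{s-q-1}\|g\|_{\Cc^s}$. So the derivatives of order $q$ of $S_tg$ vary by at most $C\delta^{s-q}\|g\|_{\Cc^s}$ over a distance $\delta$.

(ii) Let $\partial_m^j\partial'$ have order at most $2$, and put $\gamma=j+s-2$. Then $\|G\|_{\Cc^\gamma}\le C\|g\|_{\Cc^s}$. Split $G$ into its Taylor polynomial at $x_m$ of degree $\lceil\gamma\rceil-1\in[j,3]$ and a remainder. The remainder is at most $C\|g\|_{\Cc^s}|y-x_m|^\gamma$ in absolute value, and its $j$th derivative vanishes at $x_m$. Lemma~\ref{l:bounds}(iii) gives
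\[
|(S_tG-G)^{(j)}(x_m)|\le C\|g\|_{\Cc^s}\big\{(1+t)^{-1}+\sigma_t(x_m)^{s-2}\big\}\le C\|g\|_{\Cc^s}(1+t)^{1-s/2}.
\]

(iii) For $t\ge1$, use (ii) and $e^{-t}\le t^{1-s/2}$. For $t\le1$, it suffices to show that $\|S_tg-S_0g\|_{\Cc^2}\le Ct\|g\|_{\Cc^2}$. For $j\ge1$, this is Lemma~\ref{l:bounds}(iii) with $\gamma=0$. For $j=0$, it follows from $\int|k_t-1|\,dy=2\int(k_t-1)_+\,dy\le2t$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:bias}]
Fix $\bx$ and put $F_{\bu}(\bz)=f(\bz)K_{\btau(\bz)}(\bx,\bu)$. Lemma~\ref{l:rep}(ii) and the chain rule give $\|F_{\bu}\|_{\Cc^s}\le C\overline K(\bx,\bu)$. Expand $F_{\bu}$ at $\bz=\bx$ and evaluate at $\bz=\bu$:
\[
F_{\bu}(\bu)=\sum_{|\nu|<s}\frac{(\bu-\bx)^\nu}{\nu!}\,\partial^\nu F_{\bu}(\bx)+\mathcal O\big(|\bu-\bx|^s\,\overline K(\bx,\bu)\big).
\]
Integrate over $\bu$. By Lemma~\ref{l:bounds}(iii), the remainder contributes $\mathcal O(\lambda^{s/2})$. Writing $\mu_q(x,h)$ for $\mu_q$ at $t=1/h$, the term of index $\nu$ contributes
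\[
\frac1{\nu!}\,\partial_{\bz}^\nu\Big[f(\bz)\prod_{\ell=1}^d\mu_{\nu_\ell}\big(x_\ell,\lambda g_\ell(\bz)\big)\Big]_{\bz=\bx}.
\]
By \eqref{rec},
\[
\mu_0=1,\qquad\mu_1=(1-2x)h+h^2r_1,\qquad\mu_2=V(x)h+h^2r_2,\qquad\mu_3=h^2r_3,
\]
where the $r_q(x,h)$ are smooth on $[0,1]\times[0,\infty)$. Thus $\nu=0$ contributes $f(\bx)$. If $e_m$ is the $m$th unit vector, the indices $e_m$ and $2e_m$ together contribute $\lambda L_m(fg_m)(\bx)+\mathcal O(\lambda^2)$. Every other index contributes $\mathcal O(\lambda^2)$, and $\lambda^2\le\lambda^{s/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
For $B\ge\beta>0$ and $a>0$,
\[
(1+1/h)\,e^{-(B-\beta)/h}\,IG_{a,\beta}(h)=(\beta/B)^a\big[IG_{a,B}(h)+(a/B)\,IG_{a+1,B}(h)\big].
\]
Combined with \eqref{rep}, this shows that
\begin{equation}\label{w}
\int_0^\infty k_{1/h}(X_{i\ell},X_{j\ell})\,IG_{a,\beta_\ell}(h)\,dh=w_{ij\ell}(a),
\end{equation}
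and it gives (i) for $a=\alpha$. If $\alpha\le1$, the components of shape $\alpha$ have infinite mean. If $\alpha>1$, then $h\,IG_{\alpha,\beta}(h)=\beta(\alpha-1)^{-1}IG_{\alpha-1,\beta}(h)$, and \eqref{w} gives the equality in \eqref{hb}. Finally, each component in the $m$th coordinate has mean at least $B_{ijm}(\theta)/\alpha\ge\beta_m/\alpha$.
\end{proof}

We prove Proposition~\ref{p:lin} next, since Theorem~\ref{th:law} uses its first steps. We shall use Schur's test: a nonnegative kernel whose integrals in each variable are at most $M$ defines an operator of norm at most $M$ on $L^2$.

\begin{proof}[Proof of Proposition \ref{p:lin}]
By (a2), for $n$ large we have $n^{-2}\le\omega\le\lambda\le1$ and $1/n\le v\le1$.

\emph{Step 1: the bandwidths as ratios.}
For $m=0,\ldots,d$, let $P_m(\bu,\by)=\E K_{\boldsymbol T}(\bu,\by)$, where $\boldsymbol T$ has independent gamma components with rate $\beta$. Their shape is $\alpha-1$ in coordinate $m$ and $\alpha$ in the others; for $m=0$ all shapes are $\alpha$. Put
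\[
\widehat p_{im}=\frac1{n-1}\sum_{j\ne i}P_m(\X_i,\X_j),\qquad p_m(\bu)=\int P_m(\bu,\by)f(\by)\,d\by,\qquad\xi_{im}=\frac{\widehat p_{im}}{p_m(\X_i)}-1 .
\]
For $m\ge1$, let $g_m=p_m/p_0$ and $\tau_m=1/(\lambda g_m)$. By \eqref{hb} and \eqref{w},
\begin{equation}\label{ratio}
\kappa\widetilde h_{im}=\lambda\,\frac{\widehat p_{im}}{\widehat p_{i0}}=\lambda g_m(\X_i)\,\frac{1+\xi_{im}}{1+\xi_{i0}} .
\end{equation}
Each component of $\boldsymbol T$ has mean at most $1/\omega$. Lemmas~\ref{l:rep}(i) and~\ref{l:bounds}, with Jensen's inequality, give
\begin{equation}\label{P}
\int P_m\,d\by=1,\qquad\int P_m\,d\bu\le C,\qquad P_m(\bu,\by)\le\min\left\{\frac{Cnv}{W(\bu)},\Big(\frac2\omega\Big)^d\right\}.
\end{equation}
In particular, $1/A\le p_m\le A$ and $A^{-2}\le g_m\le A^2$.

\emph{Step 2: the functions $g_m$.}
Let $\bar S_a^{(m)}=\E S_{T_a}^{(m)}$. Then $p_0=\prod_\ell\bar S_\alpha^{(\ell)}f$ and $p_m=\bar S_{\alpha-1}^{(m)}\prod_{\ell\ne m}\bar S_\alpha^{(\ell)}f$. By Lemma~\ref{l:op}(i), the $p_m$, and hence the $g_m$, are bounded in $\Cc^s$. Since $\Gamma(1+a)\ge(a/e)^a$,
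\begin{equation}\label{tail}
\PP(T_a\le t)\le\frac{(\beta t)^a}{\Gamma(1+a)}\le\Big(\frac{e\beta t}a\Big)^a .
\end{equation}
Thus $\PP(T_\alpha\le t)\le\min(1,e\omega t)$, and
\[
\E(1+T_\alpha)^{1-s/2}\le\int_0^\infty(1+t)^{-s/2}\min(1,e\omega t)\,dt\le C\omega^{s/2-1}\log(e/\omega).
\]
Telescoping the products and using Lemma~\ref{l:op}(i)--(ii), we see that $p_0-f$ and $p_m-\bar S_{\alpha-1}^{(m)}f$ have $\Cc^2$ norms at most $C\varepsilon$. So does $f/p_0-1$. Since $\E e^{-T_{\alpha-1}}=\rho$, Lemma~\ref{l:op}(iii) now gives
\begin{equation}\label{g}
\|fg_m-(1-\rho)f-\rho f_{(-m)}\|_{\Cc^2}\le C\varepsilon .
\end{equation}

\emph{Step 3: concentration.}
Put $\zeta=v\log^2n$, $\chi=\min(1,\zeta/W)$ and $\mathcal G=\{\chi\le1/4\}$. Let $\Omega_n$ be the event that $\xi_{im}^2\le\chi(\X_i)$ for all $m\ge0$ and all $i$ with $\X_i\in\mathcal G$. Given $\X_i=\bu\in\mathcal G$, the variable $\xi_{im}$ is an average of $n-1$ iid centered variables. By \eqref{P}, their absolute values and their variances are at most $Cnv/W(\bu)=Cn\chi(\bu)/\log^2n$. Bernstein's inequality and a union bound give
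\begin{equation}\label{Om}
\PP(\Omega_n^c)\le Cn\,e^{-c\log^2n}.
\end{equation}
Let $\gamma=1/\log n$. Then $\zeta^{-\gamma}\le e$ and $\int W^{\gamma-2}\le C\log^dn$. The bounds $\chi^2\le(\zeta/W)^{2-\gamma}$ and $\chi\le(\zeta/W)^{1-\gamma}$ therefore yield
\begin{equation}\label{chi}
\int\chi^2\le C\zeta^2\log^dn,\qquad\int\frac\chi W\le C\zeta\log^dn,\qquad\int_{\mathcal G}W^{-2}\le\zeta^{-2}\int\chi^2\le C\log^dn .
\end{equation}

\emph{Step 4: definition of $\Phi$, and parts (i) and (ii).}
Let $\overline K$ be the kernel of Lemma~\ref{l:rep}(ii) for $M=3A^2$. Let $\dot K_m(\bx,\bu)$ be $t_m\partial_{t_m}K_{\bt}(\bx,\bu)$ evaluated at $\bt=\btau(\bu)$. Define
\begin{align*}
H(\bx,\bu,\by)&=\mathbf 1_{\mathcal G}(\bu)\sum_{m=1}^d\dot K_m(\bx,\bu)\left\{\frac{P_0(\bu,\by)}{p_0(\bu)}-\frac{P_m(\bu,\by)}{p_m(\bu)}\right\},\\
\overline H(\bx,\by)&=\E H(\bx,\X_1,\by),\qquad\Phi(\bx,\by)=K_{\btau(\by)}(\bx,\by)+\overline H(\bx,\by).
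\end{align*}
Since $\E H(\bx,\bu,\X_1)=0$, we have $\bar f(\bx)=\int K_{\btau(\bu)}(\bx,\bu)f(\bu)\,d\bu$. Part (i) follows from Proposition~\ref{p:bias}, from \eqref{g} and from $L_mf_{(-m)}=0$. Next, Lemma~\ref{l:rep}(ii) gives
\begin{equation}\label{Phi}
|\Phi(\bx,\by)|\le C\overline K(\bx,\by)+C\sum_{m=0}^d\int\overline K(\bx,\bu)P_m(\bu,\by)\,d\bu .
\end{equation}
By \eqref{P} and Schur's test, $\iint\Phi^2\le C\iint\overline K^2$. By Lemma~\ref{l:bounds}(i)--(ii),
\begin{equation}\label{Kb}
\|\overline K(\cdot,\bu)\|_2^2\le C\lambda^{-d/2}/W(\bu)\le Cnv/W(\bu).
\end{equation}
As $\int W^{-1}=\pi^d$, part (ii) follows.

\emph{Step 5: the remainder.}
Write $R_n=R'+R''$, where
\[
R'(\bx)=\frac1{n(n-1)}\sum_{i\ne j}\big\{H(\bx,\X_i,\X_j)-\overline H(\bx,\X_j)\big\}
\]
and
\[
R''(\bx)=\frac1n\sum_{i=1}^n\Big\{K_{1/\bh_i}(\bx,\X_i)-K_{\btau(\X_i)}(\bx,\X_i)-\mathbf 1_{\mathcal G}(\X_i)\sum_{m=1}^d\dot K_m(\bx,\X_i)(\xi_{i0}-\xi_{im})\Big\}.
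\]
Each summand of $R'$ is centered given either of its two observations. Summands attached to different unordered pairs are therefore uncorrelated. By \eqref{P}, \eqref{Kb} and \eqref{chi},
\[
\E\|R'\|_2^2\le\frac C{n^2}\,\E\|H(\cdot,\X_1,\X_2)\|_2^2\le\frac C{n^2}\int_{\mathcal G}\Big(\frac{nv}W\Big)^2\le Cv^2\log^dn .
\]

Outside $\mathcal G$ the ratios in \eqref{ratio} need not concentrate, so we use an envelope for $R''$. Let
\[
k^*=2\sum_{q\ge0:\ 2^q\le1+1/\omega}k_{2^q-1},\qquad K^*(\bx,\bu)=\prod_{\ell=1}^dk^*(x_\ell,u_\ell).
\]
By Lemma~\ref{l:rep}(i), $K_{\bt}\le K^*$ for all $\bt\in[0,1/\omega]^d$. This applies to $\overline K$ and, by \eqref{hk}, to every $K_{1/\bh_i}$. The sum defining $k^*$ has $\mathcal O(\log n)$ terms, and $\|k_{2^q-1}(\cdot,u)\|_2\le C\{2^q/V(u)\}^{1/4}$ by Lemma~\ref{l:bounds}. Hence
\begin{equation}\label{env}
\int K^*d\bx\le C\log^dn,\qquad\int K^*d\bu\le C\log^dn,\qquad\|K^*(\cdot,\bu)\|_2^2\le\frac{Cnv}{W(\bu)} .
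\end{equation}

We claim that, on $\Omega_n$, the $i$th summand of $R''$ is at most $C\chi(\X_i)K^*(\bx,\X_i)$ in absolute value. If $\X_i\notin\mathcal G$, this holds because $\chi(\X_i)>1/4$. If $\X_i\in\mathcal G$, then $|\xi_{im}|\le1/2$ for all $m$, and \eqref{ratio} lies in $[\lambda/(3A^2),3A^2\lambda]$. It is at least $\omega$: by \eqref{hb} if $\kappa=1$, and for $n$ large if $\omega/\lambda\to0$. So $h_{im}=\kappa\widetilde h_{im}$, and
\[
\log(1/h_{im})-\log\tau_m(\X_i)=\xi_{i0}-\xi_{im}+\mathcal O(\chi(\X_i)).
\]
Taylor's formula in $(\log t_1,\ldots,\log t_d)$ and Lemma~\ref{l:rep}(ii) prove the claim.

The dominating terms are iid. Schur's test, \eqref{env} and \eqref{chi} give
\begin{align*}
\E\big[\|R''\|_2^2\mathbf 1_{\Omega_n}\big]&\le C\Big\|\int K^*(\cdot,\bu)\chi(\bu)\,d\bu\Big\|_2^2+\frac Cn\int\chi(\bu)^2\|K^*(\cdot,\bu)\|_2^2\,d\bu\\
&\le C\zeta^2\log^{3d}n+Cv\zeta\log^dn\ \le\ Cv^2\log^{3d+4}n .
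\end{align*}
By Lemma~\ref{l:rep} and \eqref{P}, $|R''|$ is always bounded by a fixed power of $n$. By \eqref{Om}, the event $\Omega_n^c$ contributes $o(n^{-2})=o(v^2)$. This proves (iii).

\emph{Step 6: normalization.}
Lemma~\ref{l:bounds}(ii) and the inequality of arithmetic and geometric means give
\begin{equation}\label{Cn}
c\prod_{i=1}^nW(\X_i)^{1/n}\le\frac cn\sum_{i=1}^nW(\X_i)\le C_n\le C .
\end{equation}
Hence $\E C_n^{-n}\le M_0^n$ with $M_0=A\pi^d/c$, and so $\E[C_n^{-2}\mathbf 1\{C_n^{-1}>2M_0\}]\le4M_0^2\,2^{-n}$. Since $|C_n-1|\le\|\widehat f_n-f\|_2$, we have
\[
\|\widetilde f_n-f\|_2\le(1+A)\,C_n^{-1}\|\widehat f_n-f\|_2 .
\]
Split the expectation according to whether $C_n^{-1}\le2M_0$. On the complementary event, use $\widehat f_n\le(2/\omega)^d\le Cn^{2d}$. This proves (iv).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:law}]
For $a\le1$, the density of $T_a$ is $(\beta t)^ae^{-\beta t}/\{t\,\Gamma(a)\}\le2a/t$. This and the inequality $1-e^{-z}\le z$ give, whatever $\kappa$,
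\begin{equation}\label{small}
\E\min\big(T_{\alpha-1},T_{\alpha-1}^{1-s/2}\big)\le C(\alpha-1),\qquad1-\rho\le(\alpha-1)\log(1+1/\beta).
\end{equation}
(The first bound is trivial for $\alpha>2$.) The second bound proves the last assertion of the theorem.

Now let $\kappa=1$ and $a_0>0$. Along the indices with $\alpha\ge1+a_0$, \eqref{tail} gives $\PP(T_{\alpha-1}\le t)\le(e\lambda t)^{\alpha-1}\to0$ for each $t$. Along these indices, therefore, $\rho=\E e^{-T_{\alpha-1}}\to0$ and $\varepsilon\to0$. Along the other indices, $\limsup\varepsilon\le Ca_0$ by \eqref{small}. Since $a_0$ is arbitrary, $\varepsilon\to0$.

By \eqref{Om} and the Borel--Cantelli lemma, $\Omega_n$ holds for all large $n$, almost surely. Moreover, $\chi\to0$ uniformly on $Q$. The result follows from \eqref{ratio} and \eqref{g}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:risk}]
Under (a1) and (a2), Proposition~\ref{p:lin} gives, for both estimators,
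\begin{equation}\label{up}
\mathrm{MISE}_n(f)\le C\Big\{\lambda^2(1-\rho+\varepsilon)^2+\lambda^s+\frac1{n\lambda^{d/2}}+v^2\log^{3d+4}n\Big\}.
\end{equation}

(i) The parameters \eqref{tune} satisfy $\kappa\beta/(\alpha-1)=\lambda$, as the notation requires. We have $n^{-1}=\lambda^{s+d/2}$ and $\omega\asymp\lambda^r/\log n=o(\lambda)$. Since $r<1+s/d$,
\[
v^2\log^{3d+4}n\le C\lambda^s\,\lambda^{s+d-rd}\log^{4d+4}n=o(\lambda^s).
\]
In particular (a2) holds. By \eqref{small} and $r>1$, we have $1-\rho+\varepsilon\le C\lambda^{s/2-1}$. Every term of \eqref{up} is thus $\mathcal O(\lambda^s)=\mathcal O(n^{-2s/(2s+d)})$. Finally, $s/2<1+s/d$ is equivalent to $(s-2)(d-2)<4$.

(ii) Let $\alpha\ge1+a_0$ for large $n$, with $a_0>0$. Then $\lambda/\omega=\alpha/(\alpha-1)$ is bounded, so $v\asymp1/(n\lambda^{d/2})$. Hence (a2) holds and $\E\|R_n\|_2^2=o(v)$. By the previous proof, $\rho\to0$ and $\varepsilon\to0$. The upper bound follows from \eqref{up}.

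For the lower bound, let $\Pi$ be the orthogonal projection of $L^2(\T)$ onto the orthogonal complement of $f$. By \eqref{Cn}, both $\|\widehat f_n-f\|_2$ and $\|\widetilde f_n-f\|_2$ are at least $c\|\Pi\widehat f_n\|_2$. Moreover,
\[
\E\|\Pi(\widehat f_n-R_n)\|_2^2=\Big(1-\frac1n\Big)\|\Pi\bar f\|_2^2+\frac1n\,\E\|\Pi\Phi(\cdot,\X_1)\|_2^2 .
\]
Since $\E\|R_n\|_2^2=o(v)$, it suffices to prove that
\begin{equation}\label{low}
\|\Pi\bar f\|_2\ge c\lambda\qquad\text{and}\qquad\E\|\Pi\Phi(\cdot,\X_1)\|_2^2\ge c\lambda^{-d/2}.
\end{equation}

By Proposition~\ref{p:lin}(i), $\Pi\bar f=\lambda\Pi Lf+o(\lambda)$. Suppose that $\Pi Lf=0$, that is, $Lf=bf$ for a constant $b$. Since $2V(x_m)L_mf=\partial_m\{V(x_m)^2\partial_mf\}$, we have $\int W^2Lf=0$, and so $b=0$. Integration by parts then gives
\[
0=\int W^2f\,Lf=-\frac12\sum_{m=1}^d\int W^2\,V(x_m)(\partial_mf)^2 .
\]
Thus $f$ is uniform, which was excluded. This proves the first inequality in \eqref{low}.

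For the second, fix $M\ge e$ and $\bx\in\T$, and let $U=\{\by\in\T:|\by-\bx|\le2M\sqrt\lambda\}$. By Lemma~\ref{l:bounds}(iii) and Markov's inequality, $\overline K(\bx,\cdot)$ has mass at most $C/M^2$ on $\{|\bu-\bx|>M\sqrt\lambda\}$. By \eqref{tail}, each gamma variable in the definition of $P_m$ is smaller than $1/(M\lambda)$ with probability at most $(e/M)^{a_0}$. If none of them is, Markov's inequality applies again. So $P_m(\bu,\cdot)$ has mass at most $d(e/M)^{a_0}+C/M$ on $\{|\by-\bu|>M\sqrt\lambda\}$.

By \eqref{Phi}, we can therefore choose $M$, independent of $n$ and $\bx$, such that
\[
\int_{\T\setminus U}|\Phi(\bx,\by)|f(\by)\,d\by\le\frac1{4A}.
\]
For $n$ large, $\bar f(\bx)\ge1/(2A)$, and hence $\int_U\Phi(\bx,\by)f(\by)\,d\by\ge1/(4A)$. Since $\int_Uf\le C\lambda^{d/2}$, the Cauchy--Schwarz inequality gives $\E\Phi(\bx,\X_1)^2\ge c\lambda^{-d/2}$, uniformly in $\bx$.

Finally, \eqref{Phi}, \eqref{P} and Lemma~\ref{l:bounds}(ii) give $\int|\Phi(\bx,\by)|\,d\bx\le C$. So applying $\Pi$ lowers $\|\Phi(\cdot,\by)\|_2^2$ by at most a constant, and \eqref{low} follows. One of $\lambda^2$ and $1/(n\lambda^{d/2})$ is always at least $n^{-4/(d+4)}$, which completes the proof.
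\end{proof}

\end{document}
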